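# A Short Proof of Equilibrium and Convergence for the Minimax Game of LLM Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

A guardrail classifier for a large language model (LLM) can be trained against a generator that searches for inputs it mislabels. Deng et al. (2026) model this procedure as a minimax game with a KL penalty of weight $\beta$. They prove that a Nash equilibrium exists and that training converges to it linearly for suitable $\beta$. We give an elementary proof that derives both statements from **one comparison inequality** for the classifier's log-odds. With zero slack, the inequality yields an increasing sequence whose limit is an equilibrium, for every $\beta>0$. With positive slack, it shows that two training steps multiply the error by at most $3/\beta$. The proof invokes no minimax or fixed-point theorem, needs fewer assumptions, and gives **linear convergence for every $\beta>3$**, regardless of the number of texts.

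## 1 INTRODUCTION

Guardrail models decide whether a text entering or leaving an LLM is harmful. Labeled data for this task are scarce in most languages, which makes synthetic data attractive. In DuoGuard (Deng et al., 2026), a generator is tuned by direct preference optimization (DPO) to write examples that the classifier finds hard, and the classifier is refitted on them. The main theorem of that paper (Theorem 4.2) states that the underlying game has a Nash equilibrium, and that the updates converge to it linearly when the regularization is chosen appropriately.

The original proof treats the two claims separately. Existence comes from von Neumann's minimax theorem. For convergence, the updates are identified through a proposition of Azar et al. (2024) and three lemmas. Each update is then estimated as a quotient in the $\ell_1$ norm, and Banach's theorem is applied. The quotient estimates need lower bounds on their denominators, so the required regularization grows with the number of texts.

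We ask whether a single elementary property of the game explains both claims. One does: in log-odds, a round of play is a clipped sum of a linear term and an order-preserving term. Our contributions are the following.

- We prove existence and linear convergence from one inequality for the order-preserving term (Lemma 3). The whole proof, including the DPO step, uses only one-variable calculus and the positivity of KL divergence between distinct distributions.
- We remove the two denominator bounds and the assumption of uniformly distributed seed texts.
- We obtain convergence for $\beta>3$. The original sufficient condition forces $\beta$ to exceed eight times the number of possible generated texts.

## 2 RELATED WORK

**Games Between a Generator and a Classifier.** The closest work is Deng et al. (2026), whose proof is the only earlier one we know. The game, the two best-response formulas and the plan of contracting two consecutive updates come from that paper. Optimizing a log-loss classifier one input at a time is standard (Goodfellow et al., 2014). The form of the DPO minimizer is due to Rafailov et al. (2023) and Azar et al. (2024). We rederive these formulas in the few lines they need.

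**Contraction of Regularized Best Responses.** Strong entropic regularization is known to make softmax responses contractive. Nair (2025) proves this for matrix games, Wang (2026) for logit maps with affine scores, and Lascu and Majka (2025) for mean-field games with a KL penalty on both players. Such contraction arguments produce an equilibrium only when the regularization is strong. In the present game only one player is regularized, and existence is claimed for every $\beta>0$.

**Order-Preserving Maps.** The techniques we use are classical. Fortet (1940) solved the Schrödinger system by iterating a truncated increasing map built from reciprocals of normalizing sums; see Léonard (2019). Our map $H$ has a similar form. Topkis (1979) computes equilibria of submodular games by monotone iteration. Deducing a sup-norm Lipschitz bound from monotonicity and the effect of constant shifts goes back to Blackwell (1965) and Crandall and Tartar (1980). Logarithms of ratios are the usual measure of distance in matrix scaling (Franklin and Lorenz, 1989). Our contribution is the decomposition (8), which makes these ideas apply to this zero-sum game.

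## 3 PROBLEM SETTING AND PRELIMINARIES

As in Deng et al. (2026, Appendix A), seed texts $x$ and generated texts $z$ range over finite sets $\mathcal X$ and $\mathcal Z$, and the players optimize directly over conditional distributions. Let $\rho$ be any distribution on $\mathcal X\times\{-1,1\}$. A *seed* is a pair $(x,y)$ with $\rho(x,y)>0$. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm.

**Generators.** A generator assigns a distribution $p(\cdot\mid x,y)$ on $\mathcal Z$ to each seed. A reference generator $p_{\rm ref}$ is fixed and may have zero entries. We consider only generators that vanish wherever $p_{\rm ref}$ does, since the others pay an infinite KL penalty. Texts that $p_{\rm ref}$ produces from no seed play no role and are deleted.

**Guardrail Models.** We describe a classifier $q$ by its log-odds $u\in\mathbb R^{\mathcal Z}$:
$$
q(y\mid z)=\sigma(yu(z)),\qquad \sigma(a)=\frac1{1+e^{-a}}.
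$$
Deng et al. impose a floor $q\ge\gamma$ with $0<\gamma\le 1/2$. Equivalently,
$$
u\in U=[-L,L]^{\mathcal Z},\qquad L=\log\frac{1-\gamma}{\gamma}.
$$
Let $\Pi$ clip each coordinate to $[-L,L]$, with $\Pi(\pm\infty)=\pm L$.

**Logistic Loss.** The function $\ell(a)=-\log\sigma(a)$ is decreasing and 1-Lipschitz, and $\ell(a)-\ell(-a)=-a$. For weights $\lambda,\mu\ge0$, not both zero,
$$
\frac{d}{da}\big[\lambda\,\ell(a)+\mu\,\ell(-a)\big]=\frac{\mu e^a-\lambda}{1+e^a}. \tag{1}
$$
The bracket therefore strictly decreases to the left of $\log(\lambda/\mu)\in[-\infty,\infty]$ and strictly increases to its right.

## 4 METHOD

### 4.1 The Two-Player Game: Existence and Convergence

Fix $\beta>0$. The generator maximizes, and the classifier minimizes,
$$
F(p,u)=\mathbb E_{(x,y)\sim\rho}\Big[\mathbb E_{z\sim p(\cdot\mid x,y)}\,\ell(yu(z))-\beta D_{\rm KL}\big(p(\cdot\mid x,y)\,\|\,p_{\rm ref}(\cdot\mid x,y)\big)\Big]. \tag{2}
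$$

**Classifier Update.** The classifier minimizes its log-loss on the current generator's output. The KL term does not involve $u$, so
$$
u_{t+1}=\operatorname*{argmin}_{u\in U}F(p_t,u). \tag{3}
$$

**Generator Update.** For a given seed, write
$$
r_t(z)=\ell(yu_t(z)),\qquad h_p(z)=\beta\log\frac{p(z\mid x,y)}{p_{\rm ref}(z\mid x,y)}.
$$
The generator minimizes the DPO loss for the Bradley–Terry preferences induced by the reward $r_t$:
$$
p_{t+1}=\operatorname*{argmin}_{p}\ \mathbb E_{(x,y)\sim\rho}\,\mathbb E_{z,z'\sim p_t(\cdot\mid x,y)}\Big[\sigma\big(r_t(z)-r_t(z')\big)\,\ell\big(h_p(z)-h_p(z')\big)\Big]. \tag{4}
$$
Here $z$ and $z'$ are independent. As usual for DPO, the candidates $p$ and the initial generator $p_0$ have the same support as $p_{\rm ref}$, so that (4) determines $p_{t+1}$. The initial classifier $u_0\in U$ is arbitrary.

**Definition 1 (Nash Equilibrium).** A pair $(p^*,u^*)$ is a Nash equilibrium if $F(p,u^*)\le F(p^*,u^*)\le F(p^*,u)$ for every generator $p$ and every $u\in U$.

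**Theorem 1.** *For every $\beta>0$, the game (2) has a Nash equilibrium $(p^*,u^*)$. If $\beta>3$, the equilibrium is unique, and the updates (3) and (4) converge to it linearly. Precisely, for all $t\ge0$,*
$$
\|u_{t+2}-u^*\|\le\frac3\beta\,\|u_t-u^*\|,\qquad
\Big\|\log\frac{p_{t+1}}{p^*}\Big\|\le\frac2\beta\,\|u_t-u^*\|, \tag{5}
$$
*where the ratio is taken on the support of $p_{\rm ref}$.*

These bounds pass to probabilities, because $\sigma$ is 1-Lipschitz and $|a-b|\le|\log(a/b)|$ on $(0,1]$. Every entry of $q_t-q^*$ and of $p_{t+1}-p^*$ is thus at most $2L(3/\beta)^{\lfloor t/2\rfloor}$ in absolute value.

**Discussion.** The generator responds to $u$ by reweighting each text by $e^{\ell(yu(z))/\beta}$ and normalizing. The reweighting shifts the log-odds of the label at $z$ by exactly $-u(z)/\beta$. The classifier's reply therefore has the form
$$
T(u)=\Pi\big(H(u)-u/\beta\big),
$$
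where $H$ depends on $u$ only through the normalizers. Raising $u$ lowers the normalizers of label $1$ and raises those of label $-1$. Both effects raise $H$, and for $c\ge0$,
$$
u\le v+c\quad\Longrightarrow\quad H(u)\le H(v)+2c/\beta .
$$
Taking $c=0$ lets us solve $(1+1/\beta)u=H(u)$, up to clipping, by monotone iteration. Taking $c=\|u-v\|$ shows that $T$ is $(3/\beta)$-Lipschitz. Appendix A contains the complete proof.

### 4.2 The Two-Player Game: Recovering the Original Guarantee

Deng et al. also assume that the seed texts are uniformly distributed, that the generator's normalizers are at least $\delta>0$, and that every text is generated with probability at least $\alpha>0$. They prove convergence when their two-step contraction factor
$$
\kappa=\frac{4}{\alpha\,\beta\,\delta\,\gamma^{1+1/\beta}}
$$
is below one. Normalizers never exceed $\gamma^{-1/\beta}$, so $\delta\gamma^{1/\beta}\le1$. Also $\gamma\le1/2$ and $\alpha\le1/|\mathcal Z|$. Hence
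$$
\kappa\ge\frac{8|\mathcal Z|}{\beta}>\frac3\beta .
$$
Theorem 1 thus covers every $\beta$ that they cover, with a better geometric rate. Passing to their $\ell_1$ norm changes only the constant in front of the rate.

Their formula for the classifier update is the unclipped Bayes posterior. It agrees with (3) whenever it obeys the floor, which their proof requires. Theorem 1 also covers the case where the floor is active.

## 5 ABLATION STUDY

We now examine the two parameters that remain in the theorem. The proof of Theorem 1 does not depend on this section.

**Weak Regularization.** Convergence requires some lower bound on $\beta$. Take $\mathcal Z=\{-1,1\}$, two equally likely seeds with opposite labels, a uniform reference, and $\gamma<1/2$. For $u(z)=az$, the two normalizers in (6) agree, so $H(u)=0$. Two updates then replace $a$ by $\Pi(-a/\beta)$. If $\beta\le1$, a nonzero $a$ changes sign forever without shrinking. The threshold $3$ therefore cannot be lowered below $1$.

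**Removing the Floor.** The same proof handles unconstrained classifiers, starting from any real vector $u_0$. If a text can be produced under only one label, the classifier update gives that label probability one. Fix these values. Such a text then has zero loss and contributes a constant to the normalizers $N_u$ in (6). Let $u$ range over all real vectors indexed by the remaining texts. Lemmas 1–3 hold as written, with $\Pi$ the identity.

The existence argument also needs a box that the map $S$ of Section A.2.1 preserves. Let $b$ be the vector $H$ in (7) with every normalizer replaced by $1$. Since $1\le N_u\le e^{(\|u\|+1)/\beta}$, we have $\|H(u)-b\|\le(\|u\|+1)/\beta$. So $S=\frac{\beta}{1+\beta}H$ preserves the box $\|u\|\le\|b\|+1/\beta$. Iterating from its lowest corner gives an equilibrium for every $\beta>0$. For $\beta>3$, the bounds (5) follow as before for all $t\ge1$.

## 6 CONCLUSION

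In log-odds, the guardrail game reduces to one comparison inequality. It yields an equilibrium for every $\beta>0$ and linear convergence for every $\beta>3$, at a rate that depends on $\beta$ alone.

**Limitations.** Like the original theorem, ours concerns exact updates over distributions with binary labels. It does not address sampling error, neural parameterization or data filtering. We do not determine whether the updates always converge for $1<\beta\le3$.

# Appendix

## A Theoretical Analysis

We first solve the two update problems and then prove Theorem 1.

### A.1 Minimizers of the Losses

#### A.1.1 Generator

For $u\in U$, define
$$
G(u)(z\mid x,y)=\frac{p_{\rm ref}(z\mid x,y)\,e^{\ell(yu(z))/\beta}}{N_u(x,y)},\qquad
N_u(x,y)=\sum_{z}p_{\rm ref}(z\mid x,y)\,e^{\ell(yu(z))/\beta}. \tag{6}
$$

**Lemma 1.** *The unique maximizer of $F(\cdot,u)$ is $G(u)$, and the DPO update (4) is $p_{t+1}=G(u_t)$.*

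*Proof.* Substituting (6) into (2) gives $F(p,u)=\beta\,\mathbb E_\rho\big[\log N_u-D_{\rm KL}(p\,\|\,G(u))\big]$, which proves the first claim.

For the second, fix a seed and two distinct texts $z,z'$ in its reference support. Put $d=r_t(z)-r_t(z')$ and $a=h_p(z)-h_p(z')$. The two orderings of this pair contribute to (4) a fixed positive multiple of $\sigma(d)\ell(a)+\sigma(-d)\ell(-a)$. By (1), this is smallest exactly when $a=d$. All pairs attain their minima together if and only if $h_p-r_t$ is constant on each seed's support, that is, $p=G(u_t)$. ∎

#### A.1.2 Classifier

Define
$$
A_u(y,z)=\sum_{x:\,\rho(x,y)>0}\frac{\rho(x,y)\,p_{\rm ref}(z\mid x,y)}{N_u(x,y)},\qquad
H(u)(z)=\log\frac{A_u(1,z)}{A_u(-1,z)}. \tag{7}
$$
If $z$ can be produced under both labels, $H(u)(z)$ is finite and continuous in $u$. Otherwise it equals $+\infty$ for all $u$, or $-\infty$ for all $u$.

**Lemma 2.** *The unique minimizer of $F(G(u),\cdot)$ over $U$ is*
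$$
T(u)=\Pi\big(H(u)-u/\beta\big). \tag{8}
$$

*Proof.* Against $G(u)$, the log-loss of a classifier $v$ is
$$
\sum_z\sum_{y=\pm1}A_u(y,z)\,e^{\ell(yu(z))/\beta}\,\ell(yv(z)).
$$
By (1), the best value of $v(z)$ is the clipped log-ratio of the two weights at $z$. That log-ratio is $H(u)(z)+[\ell(u(z))-\ell(-u(z))]/\beta=H(u)(z)-u(z)/\beta$. ∎

By the two lemmas, $u_{t+2}=T(u_t)$, and the Nash equilibria are exactly the pairs $(G(u),u)$ with $T(u)=u$.

### A.2 Nash Equilibrium

**Lemma 3 (Comparison).** *If $c\ge0$ and $u\le v+c$, then $H(u)\le H(v)+2c/\beta$.*

*Proof.* Since $\ell$ is decreasing and 1-Lipschitz, $\ell(u)\ge\ell(v)-c$ and $\ell(-u)\le\ell(-v)+c$. By (6),
$$
N_u(x,1)\ge e^{-c/\beta}N_v(x,1),\qquad N_u(x,-1)\le e^{c/\beta}N_v(x,-1).
$$
By (7), $A_u(1,z)\le e^{c/\beta}A_v(1,z)$ and $A_u(-1,z)\ge e^{-c/\beta}A_v(-1,z)$. Divide and take logarithms. ∎

#### A.2.1 Existence of Nash Equilibrium

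Let $\beta>0$. The map
$$
S(u)=\Pi\Big(\frac{\beta}{1+\beta}H(u)\Big)
$$
sends $U$ to itself and is continuous. By Lemma 3 with $c=0$, it preserves order. Its iterates from the constant vector $-L$ are therefore nondecreasing and bounded, and their limit $u^*$ satisfies $S(u^*)=u^*$.

Put $d=\frac{\beta}{1+\beta}H(u^*)-u^*$. Then
$$
S(u^*)=\Pi(u^*+d),\qquad T(u^*)=\Pi\big(u^*+(1+1/\beta)d\big).
$$
In each coordinate, whether a clipped step leaves $u^*$ in place depends only on the sign of the step. Hence $T(u^*)=u^*$. With $p^*=G(u^*)$, the pair $(p^*,u^*)$ is a Nash equilibrium.

#### A.2.2 Convergence to Nash Equilibrium

Let $u,v\in U$ and $c=\|u-v\|$. Lemma 3 gives
$$
H(u)-u/\beta\le H(v)-v/\beta+3c/\beta .
$$
Clipping is nondecreasing and 1-Lipschitz, so $T(u)\le T(v)+3c/\beta$. Exchanging $u$ and $v$, we obtain
$$
\|T(u)-T(v)\|\le\frac3\beta\,\|u-v\|.
$$
For $\beta>3$, the fixed point $u^*$ is therefore unique, and so is the equilibrium. Taking $u=u_t$ and $v=u^*$ gives the first bound in (5).

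Finally, replacing $u^*$ by $u_t$ in (6) changes the logarithm of each nonzero numerator, and hence of each normalizer, by at most $\|u_t-u^*\|/\beta$. This gives the second bound in (5) and completes the proof of Theorem 1. ∎
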